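# Iterative Refinement Is Optimal: The Communication Cost of Backward Stable Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast randomized least-squares solvers reach backward error $u=2^{-L}$ by refining a sketched solution. The number of steps and the word length both grow linearly in $L$, so the cost in bits is quadratic in $L$. We prove that this is unavoidable for distributed data. Suppose that the rows of a problem with $n$ unknowns are divided among $p$ servers, where $n\ge L^2$, $p\ge n^3$ and $L\ge C\log p$. Then $\Theta(pnL^2/\log p)$ bits of communication are necessary and sufficient for a backward stable solution. Sketching followed by iterative refinement attains this bound. The lower bound holds for *all* randomized protocols, with arbitrary messages and unlimited local computation. To our knowledge, it is the first communication lower bound for least squares that is superlinear in the precision. The main tool is a lifting theorem that turns a communication protocol into a matrix–vector algorithm over the reals.

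## 1 Introduction

Random sketching has produced algorithms that outperform classical factorizations on large matrix problems. The leading example is the overdetermined least-squares problem

$$x^*=\arg\min_{y\in\mathbb R^n}\|b-Ay\|\qquad(A\in\mathbb R^{m\times n},\ b\in\mathbb R^m).\tag{1}$$

Sketch-and-precondition [1] and iterative sketching [2] build a preconditioner from a small sketch of $A$ and then make repeated passes over the data. Their standard implementations are not backward stable [3, 4]. Epperly, Meier and Nakatsukasa [4] and Xu and Lu [5] gave backward stable versions. Xu and Lu also interpret both methods as iterative refinement, and show that nesting the steps recursively changes their response to rounding errors.

These solvers pay for precision twice. For unit roundoff $u=2^{-L}$, they take a number of steps proportional to $L$, and each step uses $L$-bit numbers. The recursion of [5] suggests that one factor could be saved, because its inner calls need only a few correct digits. Indeed, in Kiełbasiński's binary cascade [6], the word lengths of all the steps sum to $O(L(\log\kappa+\log L))$, where $\kappa$ is the condition number. But stability matters most when $\log\kappa$ is comparable to $L$, and there the sum is still quadratic. This leads to the question:

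> *Can a reorganization of iterative refinement, or an entirely different algorithm, reach backward stability at a cost nearly linear in the precision?*

We answer it for communication, where lower bounds need no restriction on the algorithm. The answer is no. With rows divided among many servers, sketching followed by refinement is optimal up to a constant factor.

The closest work is by Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff and Ye [7], following Vempala, Wang and Woodruff [8]. They reach accuracy $\delta$ with $\widetilde O(pn(L+\log\kappa)\log(1/\delta)+n^2L)$ bits, using block leverage scores and Richardson iteration. They also prove a lower bound for accurately approximating one inner product. The lower bounds in [7, 8] are linear in $L$, so they leave open whether the word length must be multiplied by the number of digits. Iteration lower bounds are known for matrix–vector algorithms [9, 10, 11] and for distributed methods with restricted updates [12]. These do not cover a server that sends an arbitrary function of its rows.

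**Notation.** Logarithms are to base 2. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. The first coordinate vector is $e_1$. All sets and message functions are measurable.

### 1.1 Contribution

We determine the communication complexity of backward stable least squares, in the range stated in the abstract, to be $\Theta(pnL^2/\log p)$ (Theorem 8). The lower bound follows from a more general one, in which $\log\kappa$ and the number of requested digits multiply (Theorem 7). Its main ingredient is a lifting theorem for real matrix–vector products (Theorem 4).

## 2 Preliminary

**Sketching as refinement.** Suppose that $(1-\eta)A^\top A\preceq H\preceq(1+\eta)A^\top A$. The step $x\leftarrow x+H^{-1}A^\top(b-Ax)$ multiplies $\|A(x-x^*)\|$ by at most $\eta/(1-\eta)$. A sketch of distortion $\eta$ therefore gains about $\log(1/\eta)$ bits per step.

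**Coordinator model.** There are $p\ge2$ servers, and server $i$ holds a block $(A_i,b_i)$ of the rows of $(A,b)$. An *$L$-bit input* has at most $2^L$ rows, and its entries are multiples of $2^{-L}$ in $[-1,1]$.

In one step, a coordinator picks a server and sends it one bit, and that server answers with one bit. At the end, the coordinator outputs $\hat x$. The *cost* is the worst-case number of steps. Local computation and shared randomness are free. A protocol must succeed with probability at least $2/3$ on each admissible input.

**Backward stability.** We use one strong and one weak requirement on the output.

**Definition.** The vector $\hat x$ has *backward error at most $\beta$* if it minimizes $\|(b+\Delta b)-(A+\Delta A)y\|$ for some $\|\Delta A\|\le\beta\|A\|$ and $\|\Delta b\|\le\beta\|b\|$. It is *$\delta$-accurate* if $\|A(\hat x-x^*)\|\le\delta\|b\|$.

**Fact.** We use the following standard results.

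- (Wedin; see [4, Fact 2.3].) If $A$ has condition number $\kappa$ and $\hat x$ has backward error at most $\beta\le0.1/\kappa$, then
$$\|A(\hat x-x^*)\|\le2.23\,\beta\,(\|A\|\|x^*\|+\kappa\|b-Ax^*\|)\le5\kappa\beta\|b\|.$$
- (Matrix Chernoff [13].) Let $X_i$ be independent positive semidefinite $n\times n$ matrices with $\sum\mathbb EX_i=I$ and $\|X_i\|\le R$. For $0<\eta\le1$, we have $\Pr(\|\sum X_i-I\|>\eta)\le2ne^{-\eta^2/(3R)}$. Deterministic summands need no norm bound, since they can be split.
- (Markov's polynomial inequality.) A real polynomial $g$ of degree at most $N$ satisfies $\max_{[-r,r]}|g'|\le(N^2/r)\max_{[-r,r]}|g|$.
- The Euclidean unit ball has volume less than 6 in every dimension.

## 3 Communication Protocol As Matrix–Vector Algorithm

In an ill-conditioned problem, the important part of a server's rows may be what remains after a long cancellation against directions known only elsewhere. This section shows that a protocol can learn that remainder only at the rate of one matrix–vector product per high-precision vector sent.

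### 3.1 Hiding a matrix in a cancellation

Fix positive integers $t,k,d$ and a power of two $\lambda$ such that

$$16t\le k,\qquad d\ge100k^2,\qquad\lambda\ge d^{C_0k},\tag{2}$$

where $C_0$ is a large absolute constant. Put

$$\varepsilon=\lambda^{-22},\qquad N=20k^2,\qquad\theta=\frac1{400k},\qquad\rho=\frac{\theta}{12N^2k^3}.$$

Let $\mathbb B$ be the unit Frobenius ball in $\mathbb R^{k\times d}$. We write $|X|$ for the uniform probability of $X\subseteq\mathbb B$, and $|X\times Y|=|X||Y|$. Integrals over subsets of $\mathbb B$ use this measure.

**The game.** Let $E\in\mathbb R^{k\times k}$ be a hidden matrix. Alice receives $V$ and Bob receives $W$, independent and uniform in $\mathbb B$. Both are shown

$$Q=VW^\top-\varepsilon E.$$

The value of $Q$ selects one of finitely many deterministic two-party protocols, which they then run. For example, they may read a rounded copy of $Q$.

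**Spread sets.** A protocol can reveal different combinations of the rows of $V$ to different precisions. We record this with ellipsoids. Call a $k\times k$ matrix $S$ *expanding* if $\|Sz\|\ge\|z\|$ for all $z$. An *$S$-ball* is a set $\{V\in\mathbb B:\|S(V-V_0)\|_F\le1\}$, with any center $V_0$. Its measure is at most $|\det S|^{-d}$.

**Definition.** Let $S$ be expanding. A set $X$ of positive measure is *$(S,K)$-spread* if it lies in an $S$-ball and

$$|X\cap B|\le K\,|\det P|^{-3d/4}\,|X|$$

for every expanding $P$ and every $PS$-ball $B$.

The first lemma adapts the density-restoring partition of Göös, Pitassi and Watson [14] to ellipsoids.

**Lemma 1.** *Let $S$ be expanding, and let $X$ have positive measure and lie in an $S$-ball. Then $X$ can be partitioned into a remainder of measure at most $\lambda^{-d}|X|$ and finitely many sets $X_i$. Each $X_i$ is $(P_iS,2^d)$-spread for some expanding $P_i$, and*

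$$|X_i|\ge\lambda^{-d}|\det P_i|^{-3d/4}|X|.$$

The second is a Gaussian form of the double large sieve of Bombieri and Iwaniec [15].

**Lemma 2.** *Let $X$ be $(S_1,\lambda^{3d})$-spread, let $Y$ be $(S_2,\lambda^{3d})$-spread, and let $Y'\subseteq Y$. For $\Theta=S_1^\top\Omega S_2\ne0$,*

$$\int_X\Big|\int_{Y'}e^{\mathrm i\langle\Theta,VW^\top\rangle}\,dW\Big|\,dV\le|X||Y|\Big(\frac{\lambda^{14}}{\|\Omega\|_F}\Big)^{d/4}.$$

This decay makes the density of $VW^\top$ locally close to a polynomial. The third lemma upgrades that to near constancy on a smaller ball.

**Lemma 3.** *Let $(f_\omega)$ be continuous real functions, indexed by a measure space, on the ball $\|\Delta\|\le r$ of a Euclidean space of dimension at most $k^2$. Suppose that $\int|f_\omega(\Delta)|\,d\omega\le2$ for each $\Delta$. Suppose also that there are polynomials $g_\omega$ of degree at most $N$ with $\int\sup_{\|\Delta\|\le r}|f_\omega-g_\omega|\,d\omega\le\theta/4$. Then*

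$$\int\sup_{\|\Delta\|\le\rho r}|f_\omega(\Delta)-f_\omega(0)|\,d\omega\le\theta.$$

**Theorem 4 (Lifting).** *Suppose that the protocols in the game exchange at most $td\log\lambda$ bits. Then there is a randomized algorithm that accesses $E$ through at most $16t$ exact products $Ez$ or $E^\top z$ and has the following property. For every $E$ with $\|E\|_F\le\sqrt\lambda$, its output is within total variation distance $1/100$ of the pair $(Q,\text{transcript})$.*

**Remark 1.** The exchange rate is the natural one. Since $Ez=(V(W^\top z)-Qz)/\varepsilon$, the players can compute a product with a unit vector to accuracy $1/\lambda$ using $O(d\log\lambda)$ bits. The plan of simulating a protocol by queries comes from Boolean lifting theorems [14, 16], where a query reads one input bit. Here the queries range over all real directions, and information can be revealed at every scale.

### 3.2 Each product gains few digits

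The next lemma uses the familiar fact that the unqueried block of a Gaussian matrix remains Gaussian; compare [9, 10].

**Lemma 5.** *Let $k\ge4$ and $h\ge100k$, and fix a symmetric matrix $H$ with $I\preceq H\preceq hI$. Let $E\in\mathbb R^{k\times k}$ have independent standard normal entries, and put $\xi=(H+E^\top E)^{-1}e_1$. If a randomized algorithm makes at most $k-3$ products with $E$ or $E^\top$, its output satisfies $\|\hat\xi-\xi\|\ge h^{-4k}$ with probability at least $0.98$.*

## 4 Optimal and Stable Solver via Sketching and Refinement

### 4.1 Refinement is sufficient

One refinement step costs $O(pnL)$ bits. For the same price, the coordinator can collect $p/n$ local Gram matrices, enough for distortion $p^{-1/20}$. Algorithm 1 combines block leverage-score sampling [7] with a decreasing sequence of shifts [17]. These ingredients are known; we include the analysis to obtain the exact order of the cost.

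> **Algorithm 1: Distributed sketched refinement**
>
> Put $q=p^{1/20}$ and $\mu=2^{-3L}$. Rounding is to multiples of $2^{-20L}$, and servers answer exactly.
>
> 1. Collect $A^\top b$. If it is zero, return $0$.
> 2. Set $\sigma=4^L$ and $H=\sigma I$. While $\sigma>\mu^2$:
>    - Draw 60 independent vectors $y\sim\mathcal N(0,H^{-1})$, round them, and send them to all servers. Server $i$ returns $a_i=\sum_y\|A_iy\|^2$.
>    - Select each server independently with probability $\pi_i=\min\{1,q^6(a_i+1/p)\}$. The selected servers return $A_i^\top A_i$.
>    - Set $\sigma\leftarrow\max\{\sigma/q,\mu^2\}$ and $H\leftarrow\sigma I+\sum_{\text{selected}}A_i^\top A_i/\pi_i$.
> 3. Set $x=0$. Repeat $\Theta(L/\log p)$ times: send $x$, collect the vectors $A_i^\top(b_i-A_ix)$, and set
> $$x\leftarrow\operatorname{round}\big(x+H^{-1}(A^\top(b-Ax)-\mu^2x)\big).$$
> 4. Return $x$.

**Theorem 6.** *Let $p\ge n^3$ and $\log p\le L\le p$. There is a protocol of cost $O(pnL^2/\log p)$ that attains backward error $2^{-L}$ on every $L$-bit input.*

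### 4.2 The cost of refinement is necessary

**Theorem 7.** *There is an absolute constant $C$ such that the following holds. Let $p\ge2$, and suppose that*

$$C\log(pn)\le\log(1/\delta)\le\log\kappa\le L,\qquad n\ge\log^2(1/\delta).$$

*Every protocol that returns a $\delta$-accurate solution on all $L$-bit inputs of condition number at most $\kappa$ has cost*

$$\Omega\Big(\frac{pn\,\log\kappa\,\log(1/\delta)}{\log(pn)}\Big).$$

In the hard instance, one server holds $W$, and each other server holds a pair $(V_i,Q_i)$ that hides a Gaussian matrix $E_i$. The solution reveals $(I+\sum E_i^\top E_i)^{-1}e_1$. By Lemma 5, this requires about $\log(1/\delta)/\log(pn)$ products with each $E_i$. By Theorem 4, each product costs about $n\log\kappa$ bits.

**Theorem 8 (Main theorem).** *Let $u=2^{-L}$, $n\ge L^2$, $p\ge n^3$ and $L\ge C'\log p$, where $C'$ is a large absolute constant. The randomized communication complexity of solving (1) to backward error $u$ on $L$-bit inputs is*

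$$\Theta\Big(\frac{pn\log^2(1/u)}{\log p}\Big).$$

*The lower bound holds even if backward error $\sqrt u$ is accepted and the condition number is at most $u^{-1/8}$.*

**Remark 2.** The same lower bound applies to forward stable solvers. The estimate
$$\|\hat x-x^*\|\le\sqrt u\,\big(\kappa\|x^*\|+\kappa^2\|b-Ax^*\|/\|A\|\big)$$
implies $2\kappa^2\sqrt u$-accuracy, so Theorem 7 applies with $\kappa=1/\delta=u^{-1/8}$. In this model, forward and backward stability have the same order of cost.

### 4.3 Comparison with earlier bounds

Take $\log\kappa=\Theta(L)$ in Theorem 7. It shows that the term $pn(L+\log\kappa)\log(1/\delta)$ in the upper bound of [7] is necessary, up to logarithmic factors, throughout the range of that theorem.

Our results concern point-to-point communication and do not bound running time on one machine. The constants are large, so the statements are asymptotic. When $\log(1/\delta)$ is much larger than $\log\kappa$, our proof gives only $\Omega(pn\log^2\kappa/\log(pn))$. We do not know whether the full product is necessary in that range.

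## References

1. V. Rokhlin, M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS* 105, 2008.
2. M. Pilanci, M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR* 17, 2016.
3. M. Meier, Y. Nakatsukasa, A. Townsend, M. Webb. Are sketch-and-precondition least squares solvers numerically stable? *SIAM J. Matrix Anal. Appl.* 45, 2024.
4. E. N. Epperly, M. Meier, Y. Nakatsukasa. Fast randomized least-squares solvers can be just as accurate and stable as classical direct solvers. arXiv:2406.03468.
5. R. Xu, Y. Lu. Randomized iterative solver as iterative refinement: a simple fix towards backward stability. arXiv:2410.11115.
6. A. Kiełbasiński. Iterative refinement for linear systems in variable-precision arithmetic. *BIT* 21, 1981.
7. M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
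8. S. Vempala, R. Wang, D. P. Woodruff. The communication complexity of optimization. *SODA*, 2020.
9. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
10. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
11. O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
12. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
13. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
14. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
15. E. Bombieri, H. Iwaniec. On the order of $\zeta(\frac12+it)$. *Ann. Scuola Norm. Sup. Pisa* 13, 1986.
16. A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, T. Pitassi. Query-to-communication lifting for BPP using inner product. *ICALP*, 2019.
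17. M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.
18. J. M. Phillips, E. Verbin, Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. *SODA*, 2012.

## Organization of the Appendix

Sections A.1–A.4 establish the lifting theorem. Section A.5 proves the matrix–vector lower bound. Sections A.6–A.8 prove the results on least squares.

## A Proof of Main Results

### A.1 Proof of Lemma 1

We remove pieces from $X$ one at a time. Let $X'$ be the part that remains. Call an expanding $P$ *heavy* if some $PS$-ball $B$ satisfies

$$|X'\cap B|\ge\lambda^{-d}|\det P|^{-3d/4}|X|.$$

Since $|B|\le|\det P|^{-d}$, every heavy matrix has $|\det P|^{d/4}\le\lambda^d/|X|$.

While heavy matrices exist, choose one, $P_i$, whose absolute determinant exceeds half the supremum, and remove the corresponding set $X_i=X'\cap B$. The determinant bound gives a fixed positive lower bound on $|X_i|$, so the process stops. At that point $I$ is not heavy, and hence $|X'|<\lambda^{-d}|X|$.

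To check that $X_i$ is spread, let $P$ be expanding and let $B'$ be a $PP_iS$-ball. If $|\det P|\ge2$, then $PP_i$ was not heavy when $X_i$ was chosen. Thus

$$|X_i\cap B'|<\lambda^{-d}|\det PP_i|^{-3d/4}|X|\le|\det P|^{-3d/4}|X_i|.$$

If $|\det P|<2$, the required inequality holds because $2^d|\det P|^{-3d/4}\ge1$. ∎

### A.2 Proof of Lemma 2

Write $V=V_0+S_1^{-1}v$ and $W=W_0+S_2^{-1}w$, where $V_0,W_0$ are the centers of the balls containing $X,Y$. Let $\nu_1,\nu_2$ be the laws of $v,w$ when $V,W$ are uniform on $X,Y$. Both are supported in $\mathbb B$.

The phase $\langle\Theta,VW^\top\rangle$ is the sum of $\langle v,\Omega w\rangle$, a function of $v$, and a function of $w$. The quantity to be bounded is therefore $|X||Y|\int|F|\,d\nu_1$, where

$$F(v)=\int e^{\mathrm i\langle v,\Omega w\rangle}\chi(w)\,d\nu_2(w),\qquad|\chi|\le1.$$

Put $P_1=(I+\Omega\Omega^\top)^{1/2}$ and $P_2=(I+\Omega^\top\Omega)^{1/2}$. These matrices are expanding and have a common determinant $D\ge\|\Omega\|_F$.

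For any $x$, tile the space of the variable $P_j(v-x)$ by grid cubes of side $(kd)^{-1/2}$. Each cube lies in a unit ball, so it has $\nu_j$-mass at most $\lambda^{3d}D^{-3d/4}$. Since $2\sum_{l\ge0}e^{-l^2/(4kd)}\le6\sqrt{kd}$, summing over the cubes gives

$$\int e^{-\|P_j(v-x)\|_F^2/4}\,d\nu_j(v)\le\Gamma:=(6\sqrt{kd})^{kd}\lambda^{3d}D^{-3d/4}\qquad(j=1,2).\tag{3}$$

Let $a$ be a random matrix with density $\varphi(a)=(2\pi)^{-kd/2}D^de^{-\|P_1a\|_F^2/2}$. For $w\in\mathbb B$,

$$\mathbb E\,e^{\mathrm i\langle a,\Omega w\rangle}=e^{-\|P_1^{-1}\Omega w\|_F^2/2}\ge e^{-1/2}.$$

Hence $F(v)=\mathbb E\,F_1(v+a)$, where $F_1$ has the same form as $F$ with a weight bounded by $e^{1/2}$. Jensen's inequality gives

$$\int|F|^2\,d\nu_1\le\int|F_1(x)|^2\,(\nu_1*\varphi)(x)\,dx.$$

For $v\in\mathbb B$ we have $\|P_1(x-v)\|_F^2\ge\|x\|_F^2/2-1$. Apply this to half of the exponent in $\varphi$, and (3) to the other half:

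$$(\nu_1*\varphi)(x)\le(2\pi)^{-kd/2}D^d\,\Gamma\,e^{1/4-\|x\|_F^2/8}.$$

Expanding the square and integrating the Gaussian gives

$$\int|F_1(x)|^2e^{-\|x\|_F^2/8}\,dx\le e\,(8\pi)^{kd/2}\iint e^{-2\|\Omega(w-w')\|_F^2}\,d\nu_2(w)\,d\nu_2(w')\le e^2(8\pi)^{kd/2}\,\Gamma.$$

The last step uses $\|P_2(w-w')\|_F^2\le4+\|\Omega(w-w')\|_F^2$ and (3). Combining these estimates and using (2),

$$\int|F|^2\,d\nu_1\le10\cdot2^{kd}D^d\Gamma^2=10\,(72kd)^{kd}\lambda^{6d}D^{-d/2}\le\lambda^{7d}D^{-d/2}.$$

The lemma follows by Cauchy–Schwarz. ∎

### A.3 Proof of Lemma 3

Choose orthonormal coordinates. The cube with all coordinates in $[-r/k,r/k]$ lies in the ball. For any choice of signs $\chi(\omega)$, the polynomial $\int\chi(\omega)g_\omega\,d\omega$ is bounded by 3 on this cube.

Apply Markov's polynomial inequality once for each partial derivative. For a multi-index $\alpha$, take $\chi(\omega)$ to be the sign of $\partial^\alpha g_\omega(0)$. This gives

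$$\int|\partial^\alpha g_\omega(0)|\,d\omega\le3(N^2k/r)^{|\alpha|}.$$

Summing the Taylor expansions,

$$\int\sup_{\|\Delta\|\le\rho r}|g_\omega(\Delta)-g_\omega(0)|\,d\omega\le3\sum_{\alpha\ne0}\frac{(N^2k\rho)^{|\alpha|}}{\alpha!}\le3\big(e^{N^2k^3\rho}-1\big)\le\frac\theta2.$$

Replacing $g_\omega$ by $f_\omega$ adds at most $\theta/2$. ∎

### A.4 Proof of Theorem 4

**Step 1: a tree of spread rectangles.** For each of the finitely many protocols, we build a finite tree. A node is a rectangle $R=X\times Y$ with two expanding matrices $S_1,S_2$. The root is $\mathbb B\times\mathbb B$, with $S_1=S_2=I$.

There are $t$ rounds. At the start of each, $X$ is $(S_1,2^d)$-spread and $Y$ is $(S_2,2^d)$-spread. A round consists of three stages, each of which partitions the current rectangle into children.

1. Run the next $d\log\lambda$ bits of the protocol, or until it ends. This gives at most $\lambda^d$ rectangles. Discard those of measure less than $\lambda^{-2d}|R|$.
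2. Partition Alice's set by Lemma 1 and discard the remainder. On the piece $X_i$, replace $S_1$ by $P_iS_1$.
3. Do the same for Bob's set and $S_2$.

Discarded children are leaves. In each stage, their total measure is at most $\lambda^{-d}$ times that of their parent. The first stage increases the spread constants by at most $\lambda^{2d}$. Thus both sides of every retained node are spread with constant $\lambda^{3d}$.

The quantity $|R|\,|\det S_1\det S_2|^{3d/4}$ starts at 1. Along retained nodes, it shrinks by a factor of at most $\lambda^{4d}$ per round. Since $|R|\le|\det S_1\det S_2|^{-d}$, every retained node satisfies

$$|\det S_1\det S_2|\le\lambda^{16t}\le\lambda^k.\tag{4}$$

**Step 2: the queries.** Along each path we maintain increasing subspaces $Z_1,Z_2\subseteq\mathbb R^k$, initially zero. Let $\Pi_j$ be the orthogonal projector onto $Z_j^\perp$. At each retained node, as long as $\|S_j\Pi_j\|>\lambda$, add a top right singular vector $z$ of $S_j\Pi_j$ to $Z_j$. Query $E^\top z$ if $j=1$, and $Ez$ if $j=2$.

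To count the queries, let $\Psi_j$ be $|\det S_j|$ divided by the product of the singular values of $S_j$ restricted to $Z_j^\perp$. It starts at 1 and is at most $|\det S_j|$. Each query on side $j$ multiplies it by more than $\lambda$.

By the Schur determinant formula, $\Psi_j^{-2}$ is the determinant of the compression of $(S_j^\top S_j)^{-1}$ to $Z_j$. Replacing $S_j$ by $PS_j$, with $P$ expanding, therefore cannot decrease $\Psi_j$. By (4), there are at most $16t$ queries on any path.

At a retained node, define the unqueried space

$$\mathcal H=\{\Delta\in\mathbb R^{k\times k}:\Delta=\Pi_1\Delta\Pi_2\}.$$

The queries determine $E-\Pi_1E\Pi_2$, and

$$\|S_1\Delta S_2^\top\|_F\le\lambda^2\|\Delta\|_F\qquad(\Delta\in\mathcal H).\tag{5}$$

**Step 3: densities.** Push the product measure on $R$ forward under $(V,W)\mapsto VW^\top$. The resulting measure has total mass $|R|$; let $\hat f_R$ be its Fourier transform. For a retained node $R$ with children $R'$, and $\Theta=S_1^\top\Omega S_2$, we have

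$$\sum_{R'}|\hat f_{R'}(\Theta)|\le|R|\min\Big\{1,\Big(\frac{\lambda^{18}}{\|\Omega\|_F}\Big)^{d/4}\Big\}.\tag{6}$$

In a first stage, this follows by applying Lemma 2 to each of the at most $\lambda^d$ children. In a second stage, one application bounds the whole sum, because the absolute value in Lemma 2 is inside the integral over $X$. The third stage is symmetric.

These transforms are integrable. The measures therefore have continuous densities $f_{R'}\ge0$, and $\sum_{R'}f_{R'}=f_R$ everywhere.

We draw two consequences by Fourier inversion. By (4), the Jacobian of $\Omega\mapsto\Theta$ is at most $\lambda^{k^2}$. Since $d/4\ge N+5k^2$, integration in polar coordinates gives

$$(2\pi)^{-k^2}\int\min\{1,\|\Omega\|_F^{-d/4}\}\,\|\Omega\|_F^l\,d\Omega\le1\qquad(0\le l\le N).$$

First, put $r_0=\lambda^{-21}$. For $\Delta\in\mathcal H$ with $\|\Delta\|_F\le r_0$, inequality (5) gives $|\langle\Theta,\Delta\rangle|\le\lambda^{-19}\|\Omega\|_F$. Replace $e^{-\mathrm i\langle\Theta,\Delta\rangle}$ in the inversion formula by its Taylor polynomial of degree $N-1$, and rescale $\Omega$ by $\lambda^{18}$. For every $M$, we obtain polynomials $g_{R'}$ with

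$$\sum_{R'}\ \sup_{\Delta\in\mathcal H,\ \|\Delta\|_F\le r_0}|f_{R'}(M+\Delta)-g_{R'}(\Delta)|\le\lambda^{19k^2-N}|R|=\lambda^{-k^2}|R|.\tag{7}$$

Second, for the discarded children, the sum in (6) is also at most $\lambda^{-d}|R|$. It is therefore at most $\lambda^{-d}|R|\min\{1,(\lambda^{22}/\|\Omega\|_F)^{d/4}\}$. Hence, for every $M$,

$$\sum_{R'\text{ discarded}}f_{R'}(M)\le\lambda^{23k^2-d}|R|\le\lambda^{-k^2}|R|.\tag{8}$$

Let $f$ be the density at the root. It is supported in the unit Frobenius ball. By Lemma 2 and the same calculation, (7) also holds for the single function $f$, with $\mathcal H=\mathbb R^{k\times k}$.

**Step 4: the algorithm.** Fix $E$ with $\|E\|_F\le\sqrt\lambda$. The game can be generated as follows. Draw $Q$ with density $f(Q+\varepsilon E)$, and put $M=Q+\varepsilon E$. In the tree selected by $Q$, move from $R$ to its child $R'$ with probability $f_{R'}(M)/f_R(M)$. Call this the *true walk*. A retained leaf determines the transcript.

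The algorithm instead draws $Q$ with density $f(Q)$. At a node $R$, it makes the queries of Step 2 and forms

$$M_0=Q+\varepsilon(E-\Pi_1E\Pi_2).$$

It moves to $R'$ with probability $f_{R'}(M_0)/f_R(M_0)$. It gives up if the denominator is zero or the chosen child is discarded. At a retained leaf, it outputs $Q$ and the transcript.

**Step 5: coupling.** Give the root depth 1, so that every depth satisfies $j\le3t+1\le k$. Put $r_j=\rho^jr_0$. For large $C_0$, condition (2) gives

$$\theta^j/6\ge\lambda^{-1},\qquad r_j\ge\lambda^{-21.5}\ge\varepsilon\|E\|_F.\tag{9}$$

Call a retained node $R$ of depth $j$ *good* for $M$ if

- (a) $f_R(M)\ge\theta^j|R|/6$;
- (b) $f_R(M+\Delta)\le2f_R(M)$ for all $\Delta\in\mathcal H$ with $\|\Delta\|_F\le r_j$.

We first treat the root. Apply Lemma 3 to the functions $\Delta\mapsto f(M+\Delta)$, indexed by $\|M\|_F\le2$ with Lebesgue measure. The total polynomial approximation error is at most $6(2/\lambda)^{k^2}\le\theta/4$. The functions vanish for all other $M$, so

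$$\int\sup_{\|\Delta\|_F\le r_1}|f(M+\Delta)-f(M)|\,dM\le\theta.$$

By (9), the two draws of $Q$ can be coupled to agree except with probability $\theta$. In the true walk, $M$ has density $f$, so the same inequality shows that (b) fails with probability at most $\theta$. Condition (a) fails with probability at most $\theta$, because the support of $f$ has volume less than 6.

Now suppose that both walks have the same $Q$ and are at the same good internal node $R$, of depth $j$. Apply Lemma 3 on $\mathcal H$, with radius $r_j$, to the functions $f_{R'}(M+\Delta)/f_R(M)$. Condition (b) gives its first hypothesis. Conditions (a), (7) and (9) give its second. Therefore

$$\sum_{R'}\ \sup_{\Delta\in\mathcal H,\ \|\Delta\|_F\le r_{j+1}}|f_{R'}(M+\Delta)-f_{R'}(M)|\le\theta f_R(M).\tag{10}$$

We can couple the next step so that each of the following has probability at most $\theta$.

- *The walks choose different children.* Indeed, $M_0-M$ lies in $\mathcal H$ and has norm at most $r_{j+1}$. By (10), the two transition laws have total variation distance at most $\theta$.
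- *The true child is discarded.* This follows from (8), (a) and (9).
- *The true child violates (a).* The values $f_{R'}(M)$ of such children sum to at most $\theta^{j+1}|R|/6\le\theta f_R(M)$.
- *The true child violates (b).* Its unqueried space lies in $\mathcal H$, so its term in (10) exceeds $f_{R'}(M)$.

The two walks therefore end at the same retained leaf, with the same $Q$, except with probability at most $4k\theta=1/100$. ∎

### A.5 Proof of Lemma 5

Fix the algorithm's randomness. Append the queries $E\hat\xi$ and $E^\top(E\hat\xi)$, so that there are at most $k-1$ queries. After orthogonalizing and omitting redundant queries, each is a unit vector orthogonal to the earlier queries on the same side.

The vector $z=(\xi,E\xi)$ solves

$$Jz=\begin{pmatrix}e_1\\0\end{pmatrix},\qquad J=\begin{pmatrix}H&E^\top\\-E&I\end{pmatrix},$$

and $\langle v,Jv\rangle\ge\|v\|^2$ for all $v$. Identify a query $Ey$ with the vector $(y,0)$, and a query $E^\top y$ with $(0,y)$. Let $U\subseteq\mathbb R^{2k}$ be the span of the queries so far.

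Eliminating the coordinates in $U$ leaves a system

$$J_Uz^\perp=g$$

on $U^\perp$. Here $J_U$ is the Schur complement and $z^\perp$ is the projection of $z$. Initially $\|g\|=1$.

The answers determine $Jv$ and $J^\top v$ for all $v\in U$, and hence they determine $g$. They also determine $J_U$, up to the additive skew-symmetric matrix formed from the unqueried block of $E$. By rotation invariance, that block is conditionally standard Gaussian.

The Schur complement inherits $\langle v,J_Uv\rangle\ge\|v\|^2$. The inverse of the eliminated block has norm at most 1, so $\|J_U\|\le\|J\|+\|J\|^2$. On the event $\|E\|_F\le10k$, which has probability at least $0.99$, this is at most $6h^2$.

Let $v\in U^\perp$ be the next query. Eliminating it replaces $g$ by

$$g'=g-\gamma J_Uv,\qquad\gamma=\frac{\langle v,g\rangle}{\langle v,J_Uv\rangle}.$$

The unknown part of $J_U$ is skew-symmetric, so $\gamma$ is known before the answer. Since fewer than $k$ queries are made, there is an unqueried unit direction $w$ on the opposite side. Conditionally on the past, $\langle w,J_Uv\rangle$ is normal with variance 1. Thus

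$$\|g'\|\ge|\langle w,g'\rangle|\ge\frac{|\gamma|}{100k}$$

except with probability $1/(100k)$.

With probability at least $0.98$, this holds at every query and $\|E\|_F\le10k$. Then every step satisfies

$$\|g\|\le\|g'\|+6h^2|\gamma|\le(1+600kh^2)\|g'\|\le h^4\|g'\|.$$

At the end, $(\hat\xi,E\hat\xi)\in U$. Hence

$$h^{-4(k-1)}\le\|g\|\le6h^2\|z^\perp\|\le6h^2(1+10k)\|\hat\xi-\xi\|\le h^4\|\hat\xi-\xi\|.\qquad∎$$

### A.6 Proof of Theorem 6

If $p$ is below an absolute constant, then so is $n$, and the servers can send $A_i^\top A_i$ and $A_i^\top b_i$ exactly. Assume therefore that $p$, and hence $L$, is large. Put $G=A^\top A$, and note that $\|A\|,\|b\|\le2^L$. We may assume $A^\top b\ne0$.

**The sketch.** Suppose that an iteration of step 2 begins with

$$\tfrac12(G+\sigma I)\preceq H\preceq2(G+\sigma I).\tag{11}$$

This holds initially. Let $\sigma'$ be the next shift, and put $G'=G+\sigma'I$. Since $G'\succeq H/(2q)$,

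$$\ell_i:=\|A_iG'^{-1/2}\|^2\le2q\|A_iH^{-1/2}\|^2.$$

An unrounded sample satisfies $\|A_iy\|\ge\|A_iH^{-1/2}\|\,|g|$ for a standard normal $g$, and $\Pr(|g|<1/q)\le1/q$. Rounding changes $\|A_iy\|$ by at most $p^{-1/2}$. Except with probability $pq^{-60}=p^{-2}$, we therefore have $\ell_i\le4q^3(a_i+1/p)$ for all $i$.

In that case, $\ell_i/\pi_i\le4q^{-3}$ whenever $\pi_i<1$. By the matrix Chernoff bound, the new $H$ satisfies

$$(1-1/q)G'\preceq H\preceq(1+1/q)G'$$

except with probability $2ne^{-q/12}$. This restores (11). There are $O(L/\log p)=O(p)$ iterations, so all succeed with probability at least $0.99$.

Under (11), we have $\mathbb E\sum_ia_i\lesssim\operatorname{tr}(H^{-1}G)+1\lesssim n$. The expected number of selected servers is thus $O(q^6n)=O(p/n)$. Each sends $O(n^2L)$ bits. Including the other messages, the iteration has expected cost $O(pnL)$.

**The refinement.** Put $G_\mu=G+\mu^2I$ and $x_\mu=G_\mu^{-1}A^\top b$. The error $\|G_\mu^{1/2}(x-x_\mu)\|$ starts at no more than $2^L$. Each step multiplies it by at most $2/q$, and rounding adds at most $2^{-18L}$. After $O(L/\log p)$ steps it is at most $2^{-9L}$, so $\|\hat x-x_\mu\|\le2^{-6L}$.

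All numbers sent in these steps have $O(L)$ bits. Stop the protocol if its cost exceeds a large constant times $pnL^2/\log p$. By Markov's inequality, its success probability is still at least $2/3$.

**The backward error.** Let $r=b-Ax_\mu$, so that $A^\top r=\mu^2x_\mu$. There are two cases.

- If $\|r\|\le\mu\|x_\mu\|$, take $\Delta A=rx_\mu^\top/\|x_\mu\|^2$. The perturbed residual is zero.
- Otherwise take $\Delta A=-rr^\top A/\|r\|^2$. The perturbed residual is a multiple of $r$, and $(A+\Delta A)^\top r=0$.

In both cases $\|\Delta A\|\le\mu=u^3$, and $x_\mu$ solves the perturbed least-squares problem.

The entries of $A^\top b$ are multiples of $2^{-2L}$, so $\|x_\mu\|\ge2^{-4L-1}$. Hence $x_\mu=(I+F)\hat x$ for some $F$ with $\|F\|\le u/4$. It follows that $\hat x$ is a least-squares solution for the matrix $(A+\Delta A)(I+F)$. Since $\|A\|\ge u$, this matrix is within $2u^3+u\|A\|/4\le u\|A\|$ of $A$. ∎

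### A.7 Proof of Theorem 7

**Parameters.** Let $C_1$ be an absolute constant much larger than $C_0$, and take $C=64C_1$. Put

$$k=\Big\lfloor\frac{\log(1/\delta)}{C_1\log(pn)}\Big\rfloor,\qquad d=n-k,\qquad t=\lfloor k/32\rfloor,\qquad\lambda=2^{\lfloor(\log\kappa)/50\rfloor}.$$

The hypotheses give $k\ge64$, $d\ge\max\{100k^2,n/2\}$, and

$$\delta\le(pn)^{-C_1k},\qquad\lambda\ge(pn)^{C_1k/100},\qquad\lambda^{50}\le\kappa\le2^L.\tag{12}$$

In particular, (2) holds. Let $\varepsilon=\lambda^{-22}$ and $\tau=\lambda^{-23}$.

**The instance.** Draw $W,V_1,\dots,V_{p-1}$ uniformly from $\mathbb B$, and draw standard Gaussian matrices $E_1,\dots,E_{p-1}\in\mathbb R^{k\times k}$, all independently. Put $Q_i=V_iW^\top-\varepsilon E_i$. Define

$$A_i=\lambda^{-1}\begin{pmatrix}V_i&-Q_i\end{pmatrix},\quad b_i=0\quad(i<p),\qquad A_p=\begin{pmatrix}I_d&-W^\top\\0&\tau I_k\end{pmatrix},\quad b_p=\begin{pmatrix}0\\\tau e_1\end{pmatrix}.$$

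The actual input matrix $\widetilde A$ is obtained by rounding each entry of $A$ to the nearest multiple of $2^{-L}$ in $[-1,1]$. The vector $b$ is already representable, and there are at most $pn\le2^L$ rows.

Let $\mathcal E$ be the event $\sum_i\|E_i\|_F^2\le pn$. Since $n\ge100k^2$, it has probability at least $0.99$. Assume $\mathcal E$ for the following calculation.

Every $x\in\mathbb R^n$ can be written as $x=(W^\top\zeta+\tau w,\ \zeta)$, and then

$$\|Ax-b\|^2=\tau^2\Big(\|w\|^2+\|\zeta-e_1\|^2+\sum_{i<p}\|E_i\zeta+\lambda^{-1}V_iw\|^2\Big).\tag{13}$$

Since $\|x\|^2\le3(\|w\|^2+\|\zeta\|^2)$, the block $A_p$ gives $\sigma_{\min}(A)\ge\tau/\sqrt3$. We also have $\|A\|\le3$ and $\|b\|=\tau$, so $\|x^*\|\le2$. Define

$$\xi=\Big(I+\sum_{i<p}E_i^\top E_i\Big)^{-1}e_1.$$

Half the Hessian of the bracket in (13) is at least $I$. Half its gradient at $(w,\zeta)=(0,\xi)$ is $(\lambda^{-1}\sum_iV_i^\top E_i\xi,\ 0)$, of norm at most $pn/\lambda$. The last $k$ coordinates of $x^*$ are therefore within $pn/\lambda$ of $\xi$.

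The rounding error $F=\widetilde A-A$ has norm at most $pn2^{-L}\le\lambda^{-49}$. Hence $\sigma_{\min}(\widetilde A)\ge\tau/2$, and $\widetilde A$ has condition number at most $8\lambda^{23}\le\kappa$. Its least-squares solution $\tilde x$ satisfies

$$\widetilde A^\top\widetilde A(\tilde x-x^*)=F^\top(b-Ax^*)-\widetilde A^\top Fx^*.$$

It follows that $\|\tilde x-x^*\|\le36\lambda^{46}\|F\|\le1/\lambda$.

A $\delta$-accurate output for $(\widetilde A,b)$ is within $2\delta$ of $\tilde x$. Let $\hat\xi$ consist of its last $k$ coordinates, rounded to multiples of $1/\lambda$ in $[-2,2]$. By (12),

$$\|\hat\xi-\xi\|\le2\delta+3pn/\lambda<(2pn)^{-4k}.\tag{14}$$

**Reduction to two parties.** We use the symmetrization argument of [18]. Let the protocol have cost $T$; on inadmissible inputs, stop it after $T$ steps. Fix its random coins so that $\mathcal E$ and (14) hold together with probability at least $0.66$.

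Some server $i<p$ takes part in at most $T/(p-1)$ steps on average. Stop the protocol if this server's count would exceed $10T/(p-1)$. This loses probability at most $0.1$. We can then fix $(V_j,E_j)$ for all $j\ne i$ so that $\mathcal E$ and (14) still hold together with probability at least $1/2$. The fixed matrix

$$H=I+\sum_{j\ne i}E_j^\top E_j$$

satisfies $I\preceq H\preceq2pnI$, and $\xi=(H+E_i^\top E_i)^{-1}e_1$.

Play the game of Section 3.1 with $V=V_i$ and $E=E_i$. Alice simulates server $i$, using $V_i$ and the rounded copy of $\lambda^{-1}Q_i$. Bob uses $W$ to simulate the coordinator and all other servers. Each step involving server $i$ takes three bits, including a flag that signals continuation. Finally Bob sends a stop flag and $\hat\xi$, which takes at most $d\log\lambda$ bits.

Suppose that

$$30T/(p-1)\le(t-1)d\log\lambda.$$

Then Theorem 4 applies. On $\mathcal E$ we have $\|E_i\|_F\le\sqrt\lambda$. We obtain an algorithm that makes at most $16t\le k-3$ products with a standard Gaussian $E_i$ or its transpose, and satisfies (14) with probability at least $0.49$. This contradicts Lemma 5 with $h=2pn$. Therefore

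$$T>\frac{(p-1)(t-1)\,d\log\lambda}{30}\gtrsim\frac{pn\,\log\kappa\,\log(1/\delta)}{\log(pn)}.\qquad∎$$

### A.8 Proof of Theorem 8

The upper bound is Theorem 6. For the lower bound, take $\kappa=1/\delta=2^{L/8}$. By Wedin's bound, backward error $2^{-L/2}$ implies accuracy $5\kappa2^{-L/2}\le\delta$.

Since $\log(pn)\le2\log p$ and $n\ge L^2$, the hypotheses of Theorem 7 hold when $C'$ is large. That theorem gives cost $\Omega(pnL^2/\log p)$. ∎
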